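\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Eh}{\widehat{\mathbb E}}
\newcommand{\Op}{O_{\prec}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{On the limits of supra-linear storage in two-layer networks\\ of grid and place cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barra, Centonze, Marra Solazzo and Tantari couple $N$ binary grid cells, in pairs, to linear place cells. Integrating out the place cells leaves a four-body network whose replica-symmetric phase diagram allows order $N^3$ random charts. We ask how many charts the two layers can hold under their own alternating dynamics. The number of place cells and the couplings are arbitrary, provided that the couplings are reciprocal and there are no autapses. We require that every single-cell error be repaired in one prescribed coherent state per chart.

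For one round of updates, we prove that the optimal capacity is $(3+2\sqrt2+o(1))\binom N2$. Above this load no network succeeds. Below it, an explicit rule even removes a positive fraction of random errors. More generally, place cells with nondecreasing polynomial activations that realize an energy of order $p\ge4$ can repair only $O(T^2N^{p/2})$ charts in $T\le N^p$ rounds, whereas the dense dynamics reaches $N^{p-1-\epsilon}$. This bound persists if errors near the rim of the bump are excused and, for linear place cells, at every temperature. The requirement on every cell is essential: giving up a small fixed fraction of the grid cells restores $N^{3-\epsilon}$ for the others.
\end{abstract}

\section{Introduction}

In the Battaglia--Treves model \cite{BT}, $N$ neurons with pairwise couplings store $O(N)$ spatial charts, each supporting a movable bump of activity. For point memories, interactions of order $p$ raise the capacity to order $N^{p-1}$, up to a logarithm that depends on the retrieval criterion \cite{BV,Newman,KH16}. Many-body synapses are hard to justify biologically, so such dense networks are often derived from simpler ones with a second layer \cite{KH21}.

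Barra, Centonze, Marra Solazzo and Tantari \cite{BCMT} bring this idea to spatial memory. Each of their place cells reads a quadratic form in the grid cells and feeds its activity back through the same synapses. The marginal Gibbs measure of the grid cells is that of a dense network with $p=4$, for which they find a retrieval phase at $K\propto N^3$ charts.

This equivalence concerns equilibrium. In the dynamics, a grid cell in the wrong state perturbs every place cell, and the place cells return a field that holds it in the wrong state. One might hope to remove this reaction by learning better couplings, by adding place cells, or by changing their activation function. We determine how much these changes can achieve.

Our criterion is the repair of a single flipped cell in a prescribed coherent state. For the architecture of \cite{BCMT} and one round of updates, the best couplings reach $(3+2\sqrt2+o(1))\binom N2$ charts (Theorem~\ref{thm:sharp}). With any nondecreasing polynomial activation and a bounded number of rounds, the optimal order is $N^{p/2}$ (Theorem~\ref{thm:general}). Storage therefore remains supra-linear, but its exponent is $p/2$ instead of $p-1$. These results do not contradict the equilibrium computation of \cite{BCMT}. Nor do they exclude approximate recall in which some cells are never corrected (Proposition~\ref{prop:core}).

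That self-couplings harm error correction is known for particular pairwise rules \cite{KS,RST}. For dense networks with prescribed couplings, the reaction of hidden neurons appears in the equilibrium analysis of \cite{OT}, and diagonal interactions are studied by dynamical mean-field theory in \cite{SK}. The scale $N^{p/2}$ is also familiar from the local convergence of tensor power iteration \cite{AGJ}. We instead optimize over all couplings, as Gardner did for pairwise networks \cite{Gardner} and Battista and Monasson did for pairwise networks storing charts \cite{BM}. To our knowledge, the best previous bound valid for all two-layer couplings was the $O(N^{p-1})$ obtained by counting polynomial threshold functions, as in \cite{BV}.

Section~\ref{sec:model} defines the model and states the results. The proofs are in the appendices.

\section{The model: from two-layer dynamics to optimal storage}\label{sec:model}

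We describe the grid cells $s_i\in\{0,1\}$ by spins $\sigma_i=2s_i-1$. Let $\cP_q$ be the space of multilinear polynomials of degree at most $q$, which is the same in either set of variables. We write $\partial_i$ for the derivative in $\sigma_i$, and $\sigma^{(i)}$ for $\sigma$ with cell $i$ flipped. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $N\to\infty$.

\begin{definition}[Two-layer network]
Fix $q\ge1$ and an even $r\ge2$, with $p=qr\ge4$. A network of type $(q,r)$ has any finite number of place cells. Cell $a$ has an input $Q_a\in\cP_q$ and an activation $f_a=F_a'$, which is a nondecreasing polynomial of degree at most $r-1$. A term $V\in\cP_q$ accounts for thresholds and direct couplings among grid cells.

A \emph{round} first sets $z_a=f_a(Q_a(\sigma))$. Then, at fixed $z$, it performs any finite sequence of single-cell updates
\[
\sigma_i\leftarrow\sign h_i,\qquad h_i=\partial_iV+\sum_a z_a\,\partial_iQ_a ,
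\]
where a cell with $h_i=0$ keeps its state. A \emph{sweep} is a round that updates cells $1,\dots,N$ in order.
\end{definition}

Eliminating the place cells gives a dense energy $-U$ of order $p$, where
\[
U=V+\sum_aF_a(Q_a).
\]
By the \emph{dense dynamics} we mean the update $\sigma_i\leftarrow\sign\partial_iU$.

For $r=2$ we can take $f_a(x)=x$, after rescaling $Q_a$ and changing $V$. The two-layer Hamiltonian is then $-V-\sum_az_aQ_a+\frac12|z|^2$. In this case a \emph{noisy round} at inverse temperature $\beta$ draws $z_a\sim\mathcal N(Q_a(\sigma),\beta^{-1})$ independently. It then updates $\sigma$ by any Markov kernel that preserves the conditional Gibbs law given $z$, such as a heat-bath sweep.

The Hamiltonian of \cite{BCMT}, at infinite gain, is of type $(2,2)$. Type $(1,p)$ contains the discrete-time version of Model A of \cite{KH21} with $F(x)=x^p$ and $p$ even.

\begin{definition}[Coherent states and repair]
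Fix $d\ge2$. The charts are independent uniform vectors $\eta^\mu_i\in S^{d-1}$, for $\mu\le K$ and $i\le N$. The coherent state of chart $\mu$ at position $u\in S^{d-1}$ is $\xi^\mu_i(u)=\sign(\eta_i^\mu\cdot u)$, with $\sign0=1$. Fix one position $u$, write $\xi^\mu=\xi^\mu(u)$, and fix a rim width $\rho\in[0,1)$. A pair $(\mu,i)$ is \emph{off the rim} if $|\eta^\mu_i\cdot u|\ge\rho$.

A network \emph{repairs the charts in $T$ rounds} if, for every pair off the rim, some sequence of at most $T$ rounds leads from $\xi^{\mu(i)}$ to $\xi^\mu$. It repairs them \emph{in $T$ noisy rounds with error $\delta$} if, for every such pair, these rounds end at $\xi^\mu$ with probability at least $1-\delta$, both from $\xi^{\mu(i)}$ and from $\xi^\mu$.
\end{definition}

The network may depend on the charts in any way. We allow $\rho>0$ because, in a continuous attractor, a flip on the rim may simply move the bump. Repair in one round asks only that the field on the flipped cell point the right way, so the noiseless bounds with $T=1$ also apply to parallel updates.

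\subsection{The sharp threshold: linear place cells that read pairs of grid cells}

\begin{theorem}\label{thm:sharp}
Consider networks of type $(2,2)$, with $\rho=0$ and $K/\binom N2\to\alpha\in(0,\infty)$. Put $\alpha_\star=3+2\sqrt2$.
\begin{itemize}
\item[(a)] If $\alpha>\alpha_\star$, then w.h.p.\ no network repairs the charts in one round. There is also $\delta=\delta(\alpha)>0$ such that w.h.p.\ no network, at any $\beta$, repairs them in one noisy round with error $\delta$.
\item[(b)] If $\alpha<\alpha_\star$, then w.h.p.\ an explicit network with $K$ place cells repairs the charts in one round. More precisely, fix $m\in(0,1)$ with
\begin{equation}\label{eq:basin}
m^3\big(2\alpha^{-1/2}+\alpha^{-1}\big)>1 .
\end{equation}
The network can be chosen so that the following holds for every $\mu$ and every deterministic set of at most $(1-m)N/2$ cells. One sweep, started from $\xi^\mu$ with these cells flipped, ends at $\xi^\mu$ with probability $1-O(N^{-L})$ for every $L$, uniformly in $\mu$ and in the set.
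\end{itemize}
\end{theorem}

To describe the network, put
\begin{equation}\label{eq:Sigma}
\phi(\sigma)=(\sigma_i\sigma_j)_{i<j},\qquad \phi_\mu=\phi(\xi^\mu),\qquad \Sigma=\frac1K\sum_\mu\phi_\mu\phi_\mu^\top .
\end{equation}
We take $V=0$ and, for a large fixed integer $\ell=\ell(\alpha,m)$,
\begin{equation}\label{eq:rule}
Q_\mu(\sigma)=K^{-1/2}\,\phi_\mu^\top\,\Sigma^{\ell}\,\phi(\sigma).
\end{equation}
The choice $\ell=0$ is the Hebb rule, whose threshold is $\alpha=1$. The improved rule amplifies the correlations among the stored states, whereas the pseudo-inverse rule removes them.

The constant has a simple origin. A flipped cell returns only if the field that it feels in the correct state exceeds twice its own reaction. On average, the ratio of the field to the reaction is a Rayleigh quotient of $\Sigma$. It is thus limited by the spectral edge $\lambda_+=(1+\alpha^{-1/2})^2$, and $\lambda_+=2$ exactly at $\alpha=\alpha_\star$. The proof must also show that $V$ and the lower-degree terms of the $Q_a$ give no advantage.

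\subsection{Extending the bound to nonlinear place cells, many rounds and continuous attractors}

\begin{theorem}\label{thm:general}
Fix $q,r,d,\rho$, with $p=qr\ge4$. There are constants $C_0,c_0>0$ with the following properties.
\begin{itemize}
\item[(a)] If $1\le T\le N^p$ and $K\ge C_0T^2N^{p/2}$, then w.h.p.\ no network of type $(q,r)$ repairs the charts in $T$ rounds. For $r=2$, w.h.p.\ none repairs them in $T$ noisy rounds with error $1/4$, at any $\beta$.
\item[(b)] If $K\le c_0N^{p/2}$, then w.h.p.\ a Hebbian network of type $(q,r)$ repairs the charts in one round, even with $\rho=0$. Under the dense dynamics, the same rule repairs all single errors w.h.p.\ for $K\le N^{p-1-\epsilon}$, for any fixed $\epsilon>0$.
\end{itemize}
\end{theorem}

In particular, at $K\propto N^3$, a network of type $(2,2)$ that repairs all single errors needs at least order $\sqrt N$ rounds for one of them.

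The upper bound uses only one position per chart, so it also applies when all positions must be stored. For type $(2,2)$ and $\rho>0$, it is then matched by the couplings of \cite{BCMT}, read in spin variables:
\begin{equation}\label{eq:hebb}
Q_\mu(v)=\sqrt{2/N^3}\,\sum_{i\ne j}\eta^\mu_i\cdot\eta^\mu_j\;v_iv_j .
\end{equation}
Let $x_\mu(v)=N^{-1}\sum_i\eta_i^\mu v_i$ be the population vector, and put $c_d=\E|\eta\cdot u|$.

\begin{proposition}\label{prop:hebb}
Use the couplings \eqref{eq:hebb} with $v=\sigma$, $V=0$ and $f_\mu(x)=x$. Suppose that $K/N^2\to\kappa$ with $0<\kappa<d\,c_d^3\rho/2$. Then w.h.p., for all $\mu$ and all $u\in S^{d-1}$ simultaneously, $\xi^\mu(u)$ is a fixed point, and every single error with $|\eta_i^\mu\cdot u|\ge\rho$ is repaired in one round.
\end{proposition}

The proof rests on a formula for the field. For a state $v\in[-1,1]^N$ that depends only on chart $\mu$,
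\begin{equation}\label{eq:field}
\sum_\nu Q_\nu(v)\,\frac{\partial Q_\nu}{\partial v_i}(v)=4|x_\mu(v)|^2\,x_\mu(v)\cdot\eta_i^\mu+\frac{8(K-1)}{dN^3}\,v_i\sum_{j\ne i}v_j^2+\Op\Big(N^{-1}+\sqrt{K/N^3}\Big),
\end{equation}
where $\Op$ is defined in Appendix Zero. This also covers the variables $v=s\in\{0,1\}^N$ of \cite{BCMT}. At $K\propto N^3$ and extensive activity, a wrongly active cell feels a reaction of order $N$, against a signal of size at most $4$.

The reaction can be shifted onto a small group of cells, which are then frozen. The upper bounds therefore need every cell to take part in the repair criterion.

\begin{proposition}\label{prop:core}
Fix $\epsilon\in(0,1)$ and a set $I$ of $\lfloor\epsilon N\rfloor$ cells, and let $K\le N^{3-\epsilon}$. W.h.p.\ there is a network of type $(2,2)$ in which every $\xi^\mu$ is a fixed point and every single error outside $I$ is repaired in one round.
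\end{proposition}

\section{Conclusions}

A dense network and its two-layer representation have the same energy but different capacities for exact repair. For the architecture of \cite{BCMT}, the best learning rule improves the one-round Hebbian threshold by the factor $3+2\sqrt2$ and cannot change its order $N^2$. To obtain fast repair well beyond $N^{p/2}$, one must give up one of our assumptions. The options include freezing some cells, adding inhibitory autapses, breaking reciprocity, and using graded grid cells or non-polynomial activations.

We have not determined whether the factor $T^2$ in Theorem~\ref{thm:general} can be attained. The sharp constants also remain open for types other than $(2,2)$, for $\rho>0$, and for whole continuous attractors.

\appendix

\section*{Appendix Zero: Notation and probabilistic tools}

Constants $c,C$ depend only on the fixed parameters, and $K$ is at most polynomial in $N$. We write $Y=\Op(b)$ if, for all $\epsilon,L>0$ and large $N$, we have $\mathbb P(|Y|>N^\epsilon b)\le N^{-L}$, uniformly in the indices. Such bounds hold simultaneously over polynomially many indices.

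Let $\chi_S=\prod_{i\in S}\sigma_i$. Write $\E_\sigma$ for the uniform average on the cube, and $\|A\|^2=\E_\sigma A^2$. The operator
\[
D_iA(\sigma)=\tfrac12\big(A(\sigma)-A(\sigma^{(i)})\big)=\sigma_i\partial_iA
\]
is the orthogonal projection onto the $\chi_S$ with $i\in S$. Put $\cE(A,B)=\sum_i\E_\sigma[D_iA\,D_iB]$. Then $\cE(A,A)\ge\Var A$ for all $A$, and $\cE(A,A)\le k\|A\|^2$ on $\cP_k$. We also have
\begin{equation}\label{eq:product}
D_i(AB)=A\,D_iB+B\,D_iA-2\,D_iA\,D_iB .
\end{equation}

Let $\theta=\mathbb P(|\eta\cdot u|\ge\rho)>0$ and $\vartheta_{\mu i}=\theta^{-1}\mathbf 1\{|\eta^\mu_i\cdot u|\ge\rho\}$. By the symmetry $\eta\to-\eta$, all the variables $\xi_i^\mu$ and $\vartheta_{\mu i}$ are independent, and the $\xi_i^\mu$ are uniform signs. The symbol $\Eh$ denotes the average over $\mu\le K$, with functions evaluated at $\xi^\mu$. For example, $\Eh[\vartheta_iA]=K^{-1}\sum_\mu\vartheta_{\mu i}A(\xi^\mu)$.

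We use the following known results. For matrices, $\|\cdot\|$ is the operator norm.

\begin{itemize}
\item[(T1)] \emph{Hypercontractivity} \cite{OD}. A polynomial $Y$ of bounded degree in independent bits with fixed biases satisfies $\|Y\|_{L^t}\le C_t\|Y\|_{L^2}$ for all $t\ge2$. Hence $Y=\Op(\|Y\|_{L^2})$.
\item[(T2)] \emph{Matrix Bernstein inequality} \cite{Tropp}. Let $y_1,\dots,y_K\in\mathbb R^n$ be i.i.d., with $\E yy^\top=I$, $|y|^2\le Cn$, and $n$ polynomial in $N$. Then $\|\Eh yy^\top-I\|=\Op(\sqrt{n/K}+n/K)$.
\item[(T3)] \emph{Tikhomirov's theorem} \cite[Corollary 2]{Tik}. Suppose in addition that $K\ge2n$ and $\E|a\cdot y|^6\le C$ for all unit vectors $a$. Then $\|\Eh yy^\top-I\|\le C'\sqrt{n/K}$ with probability at least $1-1/n$. (The centering assumed there is obtained by multiplying $y$ by an independent sign.)
\item[(T4)] \emph{Spectrum of $\Sigma$.} If $K/\binom N2\to\alpha$, the spectral distribution of $\Sigma$ in \eqref{eq:Sigma} converges in probability to the Marchenko--Pastur law $\mathsf{MP}_\alpha$ \cite{BVZ}, and $\|\Sigma\|\to\lambda_+$ \cite[Theorem 1.2]{KNH}. Here $\lambda_\pm=(1\pm\alpha^{-1/2})^2$. The law has density $\alpha\sqrt{(\lambda_+-x)(x-\lambda_-)}/(2\pi x)$ on $[\lambda_-,\lambda_+]$, plus an atom at zero if $\alpha<1$.
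\item[(T5)] \emph{Concentration} \cite{BLM}. A convex $b$-Lipschitz function of independent signs exceeds its mean by $t$ with probability at most $Ce^{-ct^2/b^2}$. If $Y$ is a function of independent variables and $Y_\mu$ does not depend on the $\mu$-th one, then $\Var Y\le\sum_\mu\E(Y-Y_\mu)^2$.
\end{itemize}

\section*{Appendix One: Energy balance for arbitrary two-layer networks}

For two states $\sigma\ne\xi$, define the \emph{gain} and the \emph{cost} of the move from $\sigma$ to $\xi$ by
\[
\Delta U=U(\xi)-U(\sigma),\qquad W=\sum_a\big[f_a(Q_a(\xi))-f_a(Q_a(\sigma))\big]\big[Q_a(\xi)-Q_a(\sigma)\big].
\]
We first show that a fast move needs a gain comparable to its cost. We then build a weighted average over single errors in which the gain is much smaller than the cost, for all networks at once.

\begin{lemma}\label{lem:cost}
If at most $T$ rounds lead from $\sigma$ to $\xi\ne\sigma$, then $\Delta U>0$ and $W\le C_rT\,\Delta U$. For $r=2$ one can take $C_r=2$.
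\end{lemma}

\begin{proof}
Each flip strictly increases $V+\sum_az_aQ_a$ at fixed $z$. Hence a round from $\sigma'$ to $\sigma''$ satisfies
\[
U(\sigma'')-U(\sigma')\ge\sum_aB_a\big(Q_a(\sigma''),Q_a(\sigma')\big),\qquad B_a(y,x)=F_a(y)-F_a(x)-f_a(x)(y-x)\ge0,
\]
with strict inequality if $\sigma''\ne\sigma'$. Thus $\Delta U>0$.

Drop the index $a$. Let $g$ be a primitive of $\sqrt{f'}$, and put $P(t)=f'(x+t(y-x))$. The quantities $2B(y,x)$, $(g(y)-g(x))^2$ and $(f(y)-f(x))(y-x)$ equal $(y-x)^2$ times, respectively,
\[
2\int_0^1(1-t)P\,dt,\qquad\Big(\int_0^1\sqrt P\,dt\Big)^2,\qquad\int_0^1P\,dt .
\]
On the closed cone of nonnegative polynomials of degree at most $r-2$, these functionals are continuous, homogeneous of degree one, and positive except at zero. They are therefore comparable up to constants depending on $r$, and they coincide for $r=2$. Finally, the squared total increment of $g(Q)$ is at most $T$ times the sum of its squared increments over the rounds. Summing over $a$ completes the proof.
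\end{proof}

The next proof adapts the forward--backward argument for bounds of Carne--Varopoulos type \cite{LZ,Peyre}.

\begin{lemma}\label{lem:noise}
Let $r=2$ and $0<\delta\le1/4$. Suppose that $T$ noisy rounds end at $\xi$ with probability at least $1-\delta$, both from $\sigma\neq\xi$ and from $\xi$. Then $\Delta U>0$ and $W\le2T(1+6\sqrt\delta)\,\Delta U$.
\end{lemma}

\begin{proof}
The law $\pi\propto e^{\beta U}$ is stationary, so $\pi(\xi)\ge(1-\delta)(\pi(\xi)+\pi(\sigma))$. Hence $\beta\Delta U\ge\ln3>1$.

Run the chain $\sigma^0,z^1,\sigma^1,\dots,z^T,\sigma^T$ from $\pi$. With $Q=(Q_a)_a$, set
\[
Z=\sum_{t=1}^T\big(z^t-Q(\sigma^{t-1})\big),\qquad Z'=\sum_{t=1}^T\big(z^t-Q(\sigma^{t})\big).
\]
The vector $Z$ has law $\mathcal N(0,T\beta^{-1}I)$ and is independent of $\sigma^0$. Each pair $(z^t,\sigma^t)$ has the Gibbs law, and the later variables depend on it only through $\sigma^t$. Thus $z^t-Q(\sigma^t)$ has law $\mathcal N(0,\beta^{-1}I)$ given $\sigma^t$ and all later variables. It follows that $Z'$ has the same law as $Z$ and is independent of $\sigma^T$.

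On the event $\{\sigma^0=\sigma,\ \sigma^T=\xi\}$ we have $Z-Z'=\Delta Q$, where $\Delta Q=Q(\xi)-Q(\sigma)$ and $|\Delta Q|^2=W$. For a vector $y$ and $b\in(0,1)$, H\"older's inequality gives
\[
(1-\delta)\pi(\sigma)e^{y\cdot\Delta Q}\le\E\big[\mathbf 1_{\sigma^0=\sigma}e^{y\cdot Z}\,\mathbf 1_{\sigma^T=\xi}e^{-y\cdot Z'}\big]\le\pi(\sigma)^{1-b}\pi(\xi)^b\exp\frac{T|y|^2}{2\beta b(1-b)} .
\]
Take $y=\beta b(1-b)\Delta Q/T$, and use $-\ln(1-\delta)\le2\delta\le2\delta\beta\Delta U$. We obtain $b(1-b)W\le2T(b+2\delta)\Delta U$. Now choose $b=\sqrt\delta\le1/2$ and note that $(1+2b)/(1-b)\le1+6b$.
\end{proof}

The term $V$ produces gain at no cost, so the weights must cancel it exactly.

\begin{lemma}\label{lem:weights}
Fix $k\ge2$, let $K\ge4\dim\cP_k$, and put $\gamma=\sqrt{N^k/K}$. W.h.p.\ there are weights $w_{\mu i}$, positive off the rim and zero on it, with the following properties.
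\begin{itemize}
\item[(i)] $\Eh[w_i\,D_iA]=0$ for all $i$ and all $A\in\cP_k$.
\item[(ii)] $|\Eh[w_iAB]-\E_\sigma[AB]|\le\gamma N^{-1/3}\|A\|\|B\|$ for all $i$ and all $A,B\in\cP_{k-1}$ that do not involve $\sigma_i$.
\item[(iii)] $\Eh A^2\le C\|A\|^2$ and $|\sum_i\Eh[w_i\,A\,D_iB]-\cE(A,B)|\le C\gamma\|A\|\|B\|$ for all $A,B\in\cP_k$.
\end{itemize}
\end{lemma}

\begin{proof}
Note that $\gamma=O(1)$. Let $y_{\mu i}$ be the vector of the $\chi_S(\xi^\mu)$ with $|S|\le k-1$ and $i\notin S$. Its dimension is $O(N^{k-1})$. Define
\[
\Sigma_i=\Eh[\vartheta_iy_iy_i^\top],\qquad b_i=\Eh[\vartheta_i\xi_iy_i].
\]
By (T2), $\|\Sigma_i-I\|=\Op(\gamma N^{-1/2})$. Set
\[
\psi_{\mu i}=\xi_i^\mu\,y_{\mu i}^\top\Sigma_i^{-1}b_i,\qquad\psi^0_{\mu i}=\xi_i^\mu\,y_{\mu i}^\top b_i,\qquad w_{\mu i}=\vartheta_{\mu i}(1-\psi_{\mu i}).
\]
Then $\Eh[w_i\xi_iy_i]=b_i-\Sigma_i\Sigma_i^{-1}b_i=0$, which is (i).

Condition on all the bits except $(\xi_i^\nu)_{\nu\le K}$. This fixes $\Sigma_i$ and the $y_{\nu i}$. For a fixed vector $v$, the variable $v^\top b_i$ is then a sum of independent signs with variance $v^\top\Sigma_iv/(\theta K)$. Taking $v=\Sigma_i^{-1}y_{\mu i}$ and $v=(\Sigma_i^{-1}-I)y_{\mu i}$ gives
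\begin{equation}\label{eq:psi}
\psi_{\mu i}=\Op(\gamma N^{-1/2}),\qquad\psi_{\mu i}-\psi^0_{\mu i}=\Op(\gamma^2/N).
\end{equation}
The first estimate gives positivity. Together with the bound on $\Sigma_i-I$, it also gives (ii).

Next we show that w.h.p.
\begin{equation}\label{eq:psinorm}
\max_\mu\sum_i\psi_{\mu i}^2\le C\gamma^2 .
\end{equation}
Fix $\mu$ and write $(\psi^0_{\mu i})_i=K^{-1}\sum_\nu Y_\nu$, where
\[
Y_{\nu,i}=\vartheta_{\nu i}\sum_{S\ni i,\ |S|\le k}\chi_S(\xi^\mu)\chi_S(\xi^\nu).
\]
The term $\nu=\mu$ contributes a vector of norm $O(\gamma^2N^{-1/2})$. Given $\xi^\mu$, the other $Y_\nu$ are i.i.d.\ and centered. Their covariance $\Omega$ has diagonal entries $O(N^{k-1})$ and off-diagonal entries $O(N^{k-2})$. Also $\E|Y_\nu|^4=O(N^{2k})$, by (T1). Hence $|\sum_{\nu\ne\mu}Y_\nu|^2$ has mean $O(KN^k)$ and variance at most
\[
K\,\E|Y_\nu|^4+2K^2\tr\Omega^2=O(K^2N^{2k-1}).
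\]
By (T1), it is $O(KN^k)$ for all $\mu$, w.h.p. The second estimate in \eqref{eq:psi} now yields \eqref{eq:psinorm}.

For (iii), consider the functions $\chi_S$ and $\chi_S\sum_{i\in S}(\vartheta_i-1)$ with $|S|\le k$, omitting those that vanish. They are orthogonal, and they are uniformly bounded after normalization. Their span contains $A$ and $\sum_i\vartheta_iD_iB$, and the latter has $L^2$ norm at most $C\|B\|$. By (T1) and (T3), $\Eh A^2\le C\|A\|^2$ and
\[
\sum_i\Eh[\vartheta_i\,A\,D_iB]=\cE(A,B)+O(\gamma)\|A\|\|B\| .
\]
Finally, by Cauchy--Schwarz, \eqref{eq:psinorm} and $\|\Sigma_i\|\le2$,
\[
\Big|\sum_i\Eh[\vartheta_i\psi_i\,A\,D_iB]\Big|\le C\gamma\,(\Eh A^2)^{1/2}\Big(\sum_i\Eh[\vartheta_i(\partial_iB)^2]\Big)^{1/2}\le C\gamma\|A\|\|B\| .\qedhere
\]
\end{proof}

Let $\mathcal G$ and $\mathcal W$ be the sums of the gains and of the costs of the moves $\xi^{\mu(i)}\to\xi^\mu$, with weights $w_{\mu i}/K$. Both are additive over place cells. By (i), $V$ contributes nothing.

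\begin{proof}[Proof of Theorem~\ref{thm:general}(a)]
Put $k=p/2$. By discarding charts, assume $K=\lceil C_0T^2N^k\rceil$. We work on the event of Lemma~\ref{lem:weights}, which does not depend on the network.

Consider one place cell with nonconstant input $Q$. An affine change of variable, absorbed into $F$, leaves its gain and cost unchanged. We may therefore assume $\E_\sigma Q=0$ and $\|Q\|=1$. Let $|f'|$ be the sum of the absolute values of the coefficients of $f'$.

\emph{The gain is small.} The cell contributes $2\sum_i\Eh[w_iD_iF(Q)]$ to $\mathcal G$. By (i), the affine part of $F$ contributes zero. For $2\le j\le r$, write $Q^j=AB$ with $A=Q^{\lfloor j/2\rfloor}$ and $B=Q^{\lceil j/2\rceil}$. Both factors lie in $\cP_k$ and have bounded norm, by (T1). In \eqref{eq:product}, apply (iii) to the first two terms and (ii) to the third:
\[
\sum_i\Eh[w_iD_i(AB)]=\cE(A,B)+\cE(A,B)-2\cE(A,B)+O(\gamma)=O(\gamma).
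\]
So the cell contributes at most $C\gamma|f'|$ to $\mathcal G$.

\emph{The cost is large.} Write $Q=\bar Q_i+\sigma_i\partial_iQ$, where $\bar Q_i$ does not involve $\sigma_i$. The cost of flipping $i$ is
\[
\omega_i=2(\partial_iQ)^2\int_{-1}^1f'(\bar Q_i+t\,\partial_iQ)\,dt .
\]
The nonnegative polynomial $f'$ is a sum of two squares of polynomials of degree at most $r/2-1$. Thus $\omega_i$ is an integral of sums of squares of polynomials that do not involve $\sigma_i$ and have degree at most $q-1+q(r/2-1)=k-1$. Also $\omega_i\ge4(D_ig(Q))^2$ by Cauchy--Schwarz, where $g'=\sqrt{f'}$. Hence (ii) gives
\[
\sum_i\Eh[w_i\omega_i]\ge\tfrac12\sum_i\E_\sigma\omega_i\ge2\Var g(Q).
\]
Let $\tilde Q$ be an independent copy of $Q$. By (T1) and the Paley--Zygmund and Chebyshev inequalities, with probability at least $c$ we have $|Q-\tilde Q|\ge1$ and $|Q|,|\tilde Q|\le C$. On that event,
\[
|g(Q)-g(\tilde Q)|\ge\min_{|x|\le C}\int_x^{x+1}\sqrt{f'}\ge c\,|f'|^{1/2},
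\]
by compactness and homogeneity. So the cell contributes at least $c|f'|$ to $\mathcal W$.

Summing over the cells gives $\mathcal G\le C\gamma\mathcal W$ for every network. If a network repairs the charts, then Lemma~\ref{lem:cost} or Lemma~\ref{lem:noise} gives $\mathcal G>0$ and $\mathcal W\le CT\mathcal G$. Hence $1\le C\gamma T\le C/\sqrt{C_0}$, which is false for large $C_0$.
\end{proof}

\section*{Appendix Two: Spectral analysis for networks that read pairs of grid cells}

Throughout this appendix, $\rho=0$, $M=\binom N2$ and $K/M\to\alpha$. Put $t_j=M^{-1}\E\tr\Sigma^j$. Let $P_i$ be the coordinate projection onto the pairs that contain $i$, so that $\sum_iP_i=2I$.

\begin{lemma}\label{lem:fields}
Fix $j\ge0$. Then $t_j\to\int x^j\,\mathsf{MP}_\alpha(dx)$. Moreover, for deterministic diagonal matrices $A,B$ with entries $\pm1$,
\begin{equation}\label{eq:quad}
\phi_\mu^\top P_iA\,\Sigma^jB\,\phi_\mu=t_j\tr(P_iAB)+(t_{j+1}-t_j)\tr(P_iA)\,\frac{\tr B}M+\Op(N^{1/2}).
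\end{equation}
\end{lemma}

\begin{proof}
Write $\phi=\phi_\mu$ and $\Sigma_-=\Sigma-\phi\phi^\top/K$. The matrix $\Sigma_-$ is independent of $\phi$, and $\|\Sigma_-\|=\Op(1)$ by (T2). Expanding the power gives
\begin{equation}\label{eq:expand}
\Sigma^j=\Sigma_-^j+\frac1K\sum_{a+b<j}c_{ab}\,\Sigma_-^a\phi\phi^\top\Sigma_-^b ,
\end{equation}
where the $c_{ab}$ are fixed polynomials in the quantities $\phi^\top\Sigma_-^l\phi/K=\Op(1)$.

By (T1), applied conditionally on $\Sigma_-$, each coordinate of $\Sigma_-^a\phi$ is $\Op(1)$. The entries of $\Sigma^j-\Sigma_-^j$ are therefore $\Op(1/K)$, and they are deterministically bounded by a power of $N$. By (T5), each entry of $\Sigma^j$ has variance $O(N^\epsilon/K)$ for every $\epsilon>0$. Invariance under permutations and sign changes of the cells gives $\E\Sigma^j=t_jI$. Thus (T1) yields
\begin{equation}\label{eq:entries}
(\Sigma^j-t_jI)_{SS'}=\Op(1/N),\qquad(\Sigma_-^j-t_jI)_{SS'}=\Op(1/N).
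\end{equation}
Taking the trace and using (T4) proves the convergence of $t_j$.

Next, write
\[
\phi^\top P_iA(\Sigma_-^j-t_jI)B\phi=\sum_{S\ni i}\sum_{S'}\pm(\Sigma_-^j-t_jI)_{SS'}\,\chi_{S\triangle S'}(\xi^\mu).
\]
The constant and the $N-1$ monomials $\xi_i^\mu\xi_l^\mu$ each arise from $O(N)$ terms. Each of the other $O(N^3)$ monomials arises from $O(1)$ terms. By \eqref{eq:entries}, the conditional $L^2$ norm is $\Op(N^{1/2})$. Hence
\begin{equation}\label{eq:cavity}
\phi^\top P_iA\Sigma_-^jB\phi=t_j\tr(P_iAB)+\Op(N^{1/2}),\qquad\phi^\top\Sigma_-^jB\phi=t_j\tr B+\Op(N^{3/2}),
\end{equation}
where the second estimate follows from the first by summing over $i$.

Insert \eqref{eq:cavity}, for all powers up to $j$, into \eqref{eq:expand}. This gives \eqref{eq:quad} with $t_{j+1}-t_j$ replaced by a deterministic number $t'$ that does not depend on $A,B,i,\mu$. To identify $t'$, take $A=B=I$, sum over $i$ and average over $\mu$. We obtain $M^{-1}\tr\Sigma^{j+1}=t_j+t'+\Op(N^{-1/2})$. By \eqref{eq:entries}, $t'=t_{j+1}-t_j+\Op(N^{-1/2})$.
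\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Condition \eqref{eq:basin} reads $m^3(\lambda_+-1)>1$. It has a solution $m<1$ because $\alpha<\alpha_\star$. The ratios of consecutive moments of $\mathsf{MP}_\alpha$ tend to $\lambda_+$. We can therefore fix $j=2\ell+1$ such that $m^3(t_{j+1}-t_j)-t_j\ge c>0$ for large $N$.

Use the network \eqref{eq:rule}. Let the place cells be set by the cue $\sigma=(e_l\xi^\mu_l)_l$, and let the current grid state be $\sigma'=(e'_l\xi^\mu_l)_l$, where $e,e'$ are deterministic sign vectors. Then $\sigma'_ih_i=\phi(\sigma')^\top P_i\Sigma^j\phi(\sigma)$. Apply Lemma~\ref{lem:fields} with $A=\diag\phi(e')$ and $B=\diag\phi(e)$. With bars denoting averages of coordinates, we get
\[
\frac{\xi_i^\mu h_i}N=t_j\,e_i\,\frac{e\cdot e'}N+(t_{j+1}-t_j)\,\bar e'\,\bar e^{\,2}+\Op(N^{-1/2}).
\]
If the first $i-1$ updates of the sweep were correct, then $e'$ is $e$ with its first $i-1$ entries set to $1$. In that case $\bar e'\ge\bar e\ge m$, so $\xi_i^\mu h_i/N\ge c+\Op(N^{-1/2})$. A union bound over these $N$ deterministic choices of $e'$ shows that the sweep ends at $\xi^\mu$ with the stated probability. A further union bound covers all $KN$ single errors.
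\end{proof}

For the converse we may discard charts, so we assume $\alpha_\star<\alpha\le9$. Fix $\lambda\in(\lambda_+,2)$. The next lemma shows that linear terms cannot improve on the spectral edge.

\begin{lemma}\label{lem:mixed}
W.h.p., all homogeneous multilinear polynomials $A_1,A_2$ of degrees $1$ and $2$ satisfy
\[
\Eh(A_1+A_2)^2\le\lambda\big(\tfrac89\|A_1\|^2+\|A_2\|^2\big).
\]
\end{lemma}

\begin{proof}
Let $G=(\phi_\mu\cdot\phi_\nu/K)_{\mu,\nu}$, and let $X$ be the $K\times N$ matrix $(\xi_i^\mu/\sqrt K)$. The claim is that $G+\frac98XX^\top\preceq\lambda I$. By (T4), w.h.p.\ $\|G\|\le(\lambda+\lambda_+)/2$, so that $H=(\lambda I-G)^{-1}$ is positive definite and bounded. The claim is then equivalent to $\|H^{1/2}X\|\le\sqrt{8/9}$.

For fixed $j\ge1$, Lemma~\ref{lem:fields} gives $(G^j)_{\mu\mu}=\phi_\mu^\top\Sigma^{j-1}\phi_\mu/K=t_j/\alpha+o(1)$, uniformly in $\mu$. The Neumann series of $H$ converges geometrically. Also, the density in (T4) gives $\int\frac x{\lambda_+-x}\mathsf{MP}_\alpha(dx)=\sqrt\alpha$. Hence, w.h.p.,
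\[
\max_\mu H_{\mu\mu}\le\frac1\lambda\Big(1+\frac1\alpha\int\frac{x\,\mathsf{MP}_\alpha(dx)}{\lambda-x}\Big)+o(1)\le\frac1{1+\alpha^{-1/2}}+o(1)\le\frac34+o(1).
\]

Multiplying each $\xi^\mu$ by an independent sign $\tau_\mu$ preserves the joint law and does not change $G$. It is therefore enough to bound $\|H^{1/2}\diag(\tau)X\|$, with the states $\xi^\mu$ fixed.

For a unit vector $v\in\mathbb R^N$, put $y_\mu=v\cdot\xi^\mu$. W.h.p., uniformly in $v$, we have $\Eh y^2\le1+o(1)$ by (T2). We also have $\Eh y^4\le C$, by Lemma~\ref{lem:weights}(iii) applied to $(v\cdot\sigma)^2$. Let $y'_\mu=y_\mu\mathbf 1\{|y_\mu|\le N^{1/4}\}$. Then $\Eh(y-y')^2\le CN^{-1/2}$.

The function $\tau\mapsto K^{-1/2}|H^{1/2}\diag(\tau)y'|$ is convex and $CN^{-3/4}$-Lipschitz. Its mean square is $K^{-1}\sum_\mu H_{\mu\mu}(y'_\mu)^2\le3/4+o(1)$. By (T5),
\[
\mathbb P_\tau\big(|H^{1/2}\diag(\tau)Xv|>0.9\big)\le Ce^{-cN^{3/2}} .
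\]
Take a union bound over a $0.04$-net of the unit sphere, of size $e^{O(N)}$. W.h.p.\ the operator norm is at most $0.9/0.96<\sqrt{8/9}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Use the weights of Lemma~\ref{lem:weights} with $k=2$ and $\vartheta\equiv1$. All the estimates below hold w.h.p., uniformly over the input $Q$ of a place cell. A constant term in $Q$ changes $Q^2/2$ by an element of $\cP_2$, which does not affect $\mathcal G$. So let $Q=A_1+A_2$, with homogeneous parts as above. Then $\cE(Q,Q)=\|A_1\|^2+2\|A_2\|^2$. The gain of a flip is $2Q\,D_iQ-2(D_iQ)^2$, and its cost is $4(D_iQ)^2$.

Put $Y=\sum_iw_iD_iQ$. We claim that
\begin{equation}\label{eq:key}
\Eh[QY]\le(\lambda+o(1))\,\cE(Q,Q).
\end{equation}
Here $\psi^0_{\mu i}=D_iR(\xi^\mu)$, where $R=\sum_{1\le|S|\le2}\Eh[\chi_S]\,\chi_S$. Write $\nabla R=b+\mathsf R\sigma$ and $\nabla Q=a+\mathsf Q\sigma$, with symmetric matrices $\mathsf R,\mathsf Q$ that vanish on the diagonal. Applying (T2) to the vectors $(1,\xi^\mu)$ gives $|b|+\|\mathsf R\|=\Op(N^{-1/2})$. The polynomial
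\[
\Gamma=\sum_iD_iR\,D_iQ=b\cdot a+(\mathsf Qb+\mathsf Ra)\cdot\sigma+\sigma^\top\mathsf R\mathsf Q\sigma
\]
belongs to $\cP_2$. Both $|a|$ and the Frobenius norm of $\mathsf Q$ are $O(\|Q\|)$, so $\|\Gamma-\E_\sigma\Gamma\|=o(\|Q\|)$. By (iii), the same holds in the empirical norm $(\Eh[\,\cdot^2\,])^{1/2}$. By \eqref{eq:psi} and Cauchy--Schwarz, $\sum_i(\psi_i-\psi_i^0)D_iQ$ also has empirical norm $o(\|Q\|)$.

Thus $Y=A_1+2A_2-\E_\sigma\Gamma$, up to an error of empirical norm $o(\|Q\|)$. Since $\Eh Y=0$ by (i), $\Eh[QY]$ is an empirical covariance, and the constant drops out:
\begin{align*}
\Eh[QY]&=\widehat{\operatorname{Cov}}(A_1+A_2,\,A_1+2A_2)+o(\|Q\|^2)\\
&=2\,\widehat{\Var}\big(\tfrac34A_1+A_2\big)-\tfrac18\,\widehat{\Var}\,A_1+o(\|Q\|^2).
\end{align*}
By Lemma~\ref{lem:mixed}, the first term is at most $\lambda(\|A_1\|^2+2\|A_2\|^2)$. This proves \eqref{eq:key}.

By (ii), $\sum_i\Eh[w_i(D_iQ)^2]=(1+o(1))\cE(Q,Q)$. Combining this with \eqref{eq:key} and summing over the place cells, we find that every network satisfies
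\[
2\mathcal G\le(\lambda-1+o(1))\,\mathcal W .
\]
Repair in one round requires $\mathcal G>0$ and $\mathcal W\le2\mathcal G$, by Lemma~\ref{lem:cost}. This is impossible because $\lambda<2$. In the noisy case, Lemma~\ref{lem:noise} gives the same contradiction for any $\delta\le1/4$ with $(1+6\sqrt\delta)(\lambda-1)<1$.
\end{proof}

\section*{Appendix Three: Signal-to-noise estimates for Hebbian networks}

\begin{proof}[Proof of Theorem~\ref{thm:general}(b)]
Let $A=\sum_{|S|=q}\chi_S$. Take $V=0$, $f_\nu(x)=x^{r-1}$ and $Q_\nu(\sigma)=A(\tau^\nu)$, where $\tau^\nu_l=\xi^\nu_l\sigma_l$. At the cue $\sigma=\xi^{\mu(i)}$, place cell $\mu$ contributes at least $cN^{p-1}$ to $\xi_i^\mu h_i$.

Each other place cell contributes $-(A^{r-1}D_iA)(\tau^\nu)$, and these $\tau^\nu$ are independent and uniform. Since $\sum_iD_iA=qA$, symmetry and (T1) give
\[
\E_\sigma[A^{r-1}D_iA]=\frac qN\,\E_\sigma A^r=O(N^{p/2-1}),\qquad\|A^{r-1}D_iA\|=O(N^{(p-1)/2}).
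\]
Their total is $O(KN^{p/2-1})+\Op(\sqrt{KN^{p-1}})$. For $p\ge4$ and $K\le c_0N^{p/2}$ with $c_0$ small, this is below the signal.

In the dense dynamics, $A^{r-1}D_iA$ is replaced by $D_i(A^r)/r$. The signal and the norm keep their orders, but the mean is now zero. Hence $K\le N^{p-1-\epsilon}$ suffices.
\end{proof}

\begin{proof}[Proof of \eqref{eq:field} and Proposition~\ref{prop:hebb}]
The term $\nu=\mu$ of \eqref{eq:field} equals
\[
4N^{-3}\big(N^2|x_\mu|^2-|v|^2\big)\big(Nx_\mu\cdot\eta^\mu_i-v_i\big)=4|x_\mu|^2\,x_\mu\cdot\eta_i^\mu+O(1/N).
\]
Given chart $\mu$, the other terms are i.i.d. Since $\E(\eta_i\cdot\eta_j)^2=1/d$, each has mean $8d^{-1}N^{-3}v_i\sum_{j\ne i}v_j^2$. Multiplying the $\eta^\nu_j$ by independent signs and using (T1) shows that each has $L^t$ norm $O(N^{-3/2})$, for every fixed $t$. The Marcinkiewicz--Zygmund inequality now gives \eqref{eq:field}.

A chart has $O(N^d)$ distinct coherent states, and they depend on that chart alone. Hence \eqref{eq:field} holds simultaneously at all these states and at their single flips, for all $\mu$. The Vapnik--Chervonenkis inequality gives $x_\mu(\xi^\mu(u))=c_du+o(1)$ uniformly in $\mu$ and $u$, w.h.p. Therefore
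\[
\xi^\mu_i(u)\,h_i=4c_d^3\,|\eta_i^\mu\cdot u|\pm8\kappa/d+o(1),
\]
with the plus sign at the coherent state and the minus sign when cell $i$ is flipped. Both assertions follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Take $V=0$ and one linear place cell for each pair $S\subset I$, with
\[
Q_S=t\,\chi_S+t^{-1}\sum_\nu\chi_S(\xi^\nu)\sum_{S'\subset I^c,\ |S'|=2}\chi_{S'}(\xi^\nu)\,\chi_{S'} .
\]
Let $t\to\infty$ at fixed $N$. For $i\in I$ we have $\sigma_ih_i=t^2(|I|-1)+O(1)$, so these cells never move. For $i\notin I$,
\[
h_i\longrightarrow\sum_\nu\xi_i^\nu\Big(\sum_{S\subset I,\ |S|=2}\chi_S(\xi^\nu)\chi_S(\sigma)\Big)\sum_{l\in I^c\setminus\{i\}}\xi_l^\nu\sigma_l ,
\]
which does not depend on $\sigma_i$. At $\xi^\mu$ and at $\xi^{\mu(i)}$, the term $\nu=\mu$ has the sign of $\xi_i^\mu$ and size at least $cN^3$. The other terms are independent and centered, and by (T1) their sum is $\Op(\sqrt{KN^3})=\Op(N^{3-\epsilon/2})$. W.h.p.\ all the limiting fields therefore have the correct sign, and a sufficiently large $t$ gives the required network.
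\end{proof}

\begin{thebibliography}{99}
\bibitem{BT} F.P. Battaglia, A. Treves, Attractor neural networks storing multiple space representations: a model for hippocampal place fields, Phys. Rev. E 58 (1998) 7738.
\bibitem{BV} P. Baldi, S.S. Venkatesh, Number of stable points for spin-glasses and neural networks of higher orders, Phys. Rev. Lett. 58 (1987) 913.
\bibitem{Newman} C.M. Newman, Memory capacity in neural network models: rigorous lower bounds, Neural Networks 1 (1988) 223.
\bibitem{KH16} D. Krotov, J.J. Hopfield, Dense associative memory for pattern recognition, Adv. Neural Inf. Process. Syst. 29 (2016) 1172.
\bibitem{KH21} D. Krotov, J.J. Hopfield, Large associative memory problem in neurobiology and machine learning, arXiv:2008.06996.
\bibitem{BCMT} A. Barra, M.S. Centonze, M. Marra Solazzo, D. Tantari, On the supra-linear storage in dense networks of grid and place cells, arXiv:2511.02441.
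\bibitem{KS} I. Kanter, H. Sompolinsky, Associative recall of memory without errors, Phys. Rev. A 35 (1987) 380.
\bibitem{RST} J. Rocchi, D. Saad, D. Tantari, High storage capacity in the Hopfield model with auto-interactions: stability analysis, arXiv:1704.07741.
\bibitem{OT} T. Ota, M. Taki, Phases in a class of associative memories via hidden neurons, arXiv:2609.10976.
\bibitem{SK} Y. Sumikawa, Y. Kabashima, Testing the role of diagonal interactions in high-order Hopfield models via dynamical mean-field theory, arXiv:2604.03115.
\bibitem{AGJ} A. Anandkumar, R. Ge, M. Janzamin, Learning overcomplete latent variable models through tensor methods, Proc. COLT (2015).
\bibitem{Gardner} E. Gardner, The space of interactions in neural network models, J. Phys. A 21 (1988) 257.
\bibitem{BM} A. Battista, R. Monasson, Capacity-resolution trade-off in the optimal learning of multiple low-dimensional manifolds by attractor neural networks, arXiv:1910.05941.
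\bibitem{OD} R. O'Donnell, Analysis of Boolean Functions, Cambridge University Press, 2014, Chapters 9--10.
\bibitem{Tropp} J.A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012) 389.
\bibitem{Tik} K. Tikhomirov, Sample covariance matrices of heavy-tailed distributions, arXiv:1606.03557.
\bibitem{BVZ} J. Bryson, R. Vershynin, H. Zhao, Marchenko--Pastur law with relaxed independence conditions, Random Matrices Theory Appl. 10 (2021).
\bibitem{KNH} D. Kogan, S. Nandy, J. Huang, Extremal eigenvalues of random kernel matrices with polynomial scaling, arXiv:2410.17515.
\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.
\bibitem{LZ} T.J. Lyons, W. Zheng, A crossing estimate for the canonical process on a Dirichlet space and a tightness result, Ast\'erisque 157--158 (1988) 249.
\bibitem{Peyre} R. Peyre, A probabilistic approach to Carne's bound, Potential Anal. 29 (2008) 17.
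\end{thebibliography}

\end{document}
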